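# LIMITS OF ELECTRIC NETWORK KERNELS IN LEARNING CONJUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much the support vector machine (SVM) with an electric network kernel can gain from a redesign of the network, when the target is a conjunction of $k$ literals and the data are uniform on $\{0,1\}^N$. Let $k\ge2$ be fixed, and let the network and the penalty parameter be chosen in advance. With the best network, the sample size required for vanishing error is $2^{(R+o(1))N}$. For the soft margin $R=1-H(2^{-1/k})$, where $H$ is the binary entropy, and for the hard margin $R$ is an explicit larger constant. For $k=2$ the exponents are about $0.128$ and $0.324$, whereas trees and the unit hypercube need $2^{(1-o(1))N}$ examples. If the penalty is tuned on the labels, a suitable network achieves subexponential sample size for fixed $k$. Even then, every network needs exponentially many examples to recognize the positive points of conjunctions of a suitable logarithmic length.

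**Key words:** *support vector machine (SVM), electric network kernel, sample complexity, maximum principle, random access code*

**Mathematics Subject Classification:** *68Q32, 68T05, 90C90*

## 1 Introduction

The performance of a support vector machine (SVM) depends on its kernel, and for discrete data a kernel is often derived from a graph. H. Hirai, K. Murota and M. Rikitoku [7] introduced the *electric network kernel*, which is defined from effective resistances and makes the decision function an electric potential. They studied trees and hypercubes, and applied the hypercube kernel to data with binary attributes. On one of their three data sets it was clearly less accurate than the Hamming kernel. Since the hypercube is only one of many networks containing $\{0,1\}^N$, it is natural to ask how much a better network could achieve.

Known negative results on such methods largely concern particular graphs or kernels. With a hard margin, the SVM of [7] computes the harmonic function of X. Zhu, Z. Ghahramani and J. Lafferty [16]. Its degeneration on geometric graphs was analyzed by B. Nadler, N. Srebro and X. Zhou [13] and by J. Calder, D. Slepčev and M. Thorpe [5]; see [10] for the resistance itself. Calder, Cook, Thorpe and Slepčev [4] explained the degeneration by the mixing of random walks. R. Khardon and R. A. Servedio [8] proved lower bounds for SVM with specific Boolean kernels. Bounds valid for all kernels, such as those of S. Ben-David, N. Eiron and H. U. Simon [3], concern classes with no large-margin representation. They do not apply to short conjunctions, which the Hamming kernel learns from polynomially many examples.

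In this paper we optimize over all finite networks, with arbitrary resistances and any number of auxiliary vertices. The target is a conjunction of a fixed number $k$ of literals under the uniform distribution, and the network and the penalty are chosen in advance. For $k=1$ we construct a network with polynomial sample size. For every $k\ge2$ we show that the optimal sample size is exponential, and we determine its exponent for both the soft and the hard margin. These exponents are different, and both are smaller than those of trees and of the unit hypercube.

The lower bounds rest on two observations. First, the one-versus-rest potentials of disjoint classes, normalized to $[0,1]$, have sum at most one for any common penalty. This turns a successful SVM into a random access code. Second, a random walk is likely to meet a larger auxiliary sample before it meets the training sample, so that the hard margin suffers the coding loss twice. A two-level network attains both exponents. We also show that the assumption on the penalty matters: tuning it on the labels permits subexponential sample size for fixed $k$, although an exponential bound survives for suitable $k=\Theta(\log N)$.

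Section 2 fixes the formulation, and Section 3 establishes properties of the decision function. Section 4 contains the main theorem and its proof. Trees and hypercubes are treated in Section 5, and tuned penalties in Section 6.

## 2 Support Vector Machines on Electric Networks

Let $\mathcal X=\{0,1\}^N$. A *network over* $\mathcal X$ is a finite connected graph $(V,E)$ with $\mathcal X\subseteq V$ and a positive resistance on each edge. The *conductance* of an edge is the reciprocal of its resistance. We write $L$ for the node admittance matrix (weighted Laplacian) and $D$ for the effective resistance. The electric network kernel with root $x_0$ is
$$K(x,y)=\{D(x,x_0)+D(y,x_0)-D(x,y)\}/2 .$$

Let $(x_1,\eta_1),\dots,(x_m,\eta_m)\in\mathcal X\times\{\pm1\}$ be training examples. A point may be repeated, always with the same label. For a penalty $C\in(0,+\infty]$, let $u$ be an optimal solution of
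$$[\mathrm{SVM}]:\quad\min_u\ \frac12\sum_{i,j}u_iu_jK(x_i,x_j)-\sum_i\eta_iu_i\quad\text{s.t.}\quad\sum_iu_i=0,\quad 0\le\eta_iu_i\le C .$$
The decision function is $f=\sum_iu_iK(x_i,\cdot)+b$, where $b$ is a Lagrange multiplier of the equality constraint. We call $g=(1+f)/2$ the *score*. Let $\chi_x$ denote the unit vector at $x$. By [7, Proposition 3.2] and the optimality conditions, the pair $(u,g)$ is characterized by the feasibility of $u$ together with
$$2Lg=\sum_iu_i\chi_{x_i},\tag{2.1}$$
$$\begin{aligned}\eta_i=+1:&\quad g(x_i)<1\Rightarrow u_i=C,&&g(x_i)>1\Rightarrow u_i=0,\\ \eta_i=-1:&\quad g(x_i)>0\Rightarrow u_i=-C,&&g(x_i)<0\Rightarrow u_i=0.\end{aligned}\tag{2.2}$$
For $C=+\infty$ the cases $u_i=\pm C$ cannot occur.

The function $f$ is unique up to an additive constant. If both labels occur, the admissible values of $b$ form a closed interval, which is bounded by Lemma 3.1 below, and we take its midpoint. If only one label occurs, we let $f$ be identically that label. Thus $f$ is independent of the root, and reversing all labels changes $f$ to $-f$.

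For $I\subseteq\{1,\dots,N\}$ with $|I|=k$, let $x^I$ be the restriction of $x$ to $I$. For $a\in\{0,1\}^I$, the *conjunction* $(I,a)$ assigns the label $\eta(x)=+1$ if $x^I=a$, and $\eta(x)=-1$ otherwise. Let $x_1,\dots,x_m$ and a test point $x$ be independent and uniform on $\mathcal X$. Denote by $f_{I,a}$ and $g_{I,a}$ the functions learned from the labels of $(I,a)$. The *error* and the *recall* for $(I,a)$ are, respectively,
$$\Pr[\eta(x)f_{I,a}(x)\le0]\qquad\text{and}\qquad\Pr[f_{I,a}(x)>0\mid x^I=a].$$
Their averages over all $(I,a)$ are denoted by $\mathrm{Err}$ and $\mathrm{Rec}$. With $I$ a uniformly random $k$-set, Markov's inequality and Lemma 3.1 give
$$\mathrm{Err}\ge2^{-k}(1-\mathrm{Rec}),\qquad \mathrm{Rec}=\Pr[g_{I,x^I}(x)>1/2]\le2\,\mathbf E\,g_{I,x^I}(x).\tag{2.3}$$

Unless stated otherwise, the network and $C$ may depend on $N$, $k$ and $m$, but not on the target or the sample. Logarithms are to base 2, $H$ is the binary entropy function, $d_{\mathrm H}$ is the Hamming distance, and asymptotic notation refers to $N\to\infty$.

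**Remark 2.1.** With the Hamming kernel $N-d_{\mathrm H}(x,y)$, the hard-margin SVM returns a halfspace consistent with the sample. Its error for any conjunction is $O(N\log m/m)$ by the Vapnik–Chervonenkis bound [15]. Hence, for $k=O(\log N)$, polynomially many examples give error $o(1)$ and recall $1-o(1)$.

## 3 Decision Function and Its Properties

We use the maximum principle in the following form. At every maximizer $v$ of a function $s:V\to\mathbf R$ we have $Ls(v)\ge0$, and if equality holds at all maximizers, then $s$ is constant. The *random walk* moves to a neighbor with probability proportional to the conductance; see [11].

**Lemma 3.1.** *If both labels occur, then for every admissible $b$ the score is nonconstant and $0\le g\le1$. In all cases $g(v)=\mathbf E\,g(Y)$, where $Y$ is the first training point visited by the random walk from $v$, time zero included. If $C=+\infty$, then $g(x_i)=(1+\eta_i)/2$.*

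*Proof.* Suppose that both labels occur. If $g$ were constant, (2.1) would give $u=0$, because examples at the same vertex share a label. Then (2.2) would give both $g\ge1$ and $g\le0$, which is impossible.

If $\max g>1$, every example at a maximizer has $u_i\le0$, so $g$ is constant by the maximum principle. Hence $g\le1$, and symmetrically $g\ge0$. The remaining assertions follow from the harmonicity of $g$ outside the sample and from (2.2). □

With a soft margin the score is a nonlinear function of the labels. The next theorem is our substitute for linearity.

**Theorem 3.2.** *Let $A_1,\dots,A_t$ be a partition of $\mathcal X$. For common training points and a common penalty $C$, let $g_j$ be the score when the positive examples are those in $A_j$. Then $g_1+\dots+g_t\le1$ on $V$.*

*Proof.* Classes without examples have score zero and may be discarded. If $t\le2$ the sum equals 1 by our conventions, and if $C=+\infty$ it equals 1 by Lemma 3.1. Assume $t\ge3$ and $C<+\infty$. Let $u^j$ be the solution belonging to $g_j$, put $s=\sum_jg_j$, and suppose that $\max s>1$.

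Consider an example $i$ with $s(x_i)>1$. Since all scores are at most 1, there is an index $j(i)$ with $x_i\notin A_{j(i)}$ and $g_{j(i)}(x_i)>0$. By (2.2) we have $u_i^{j(i)}=-C$. The class containing $x_i$ has $u_i^j\le C$, and all other classes have $u_i^j\le0$. Therefore
$$\sum_ju_i^j\le0.\tag{3.1}$$
By (2.1) and the maximum principle, $s$ is constant. In particular, (3.1) holds for every $i$.

Some class, say $A_1$, contains fewer than $m/2$ examples. The score $g_1$ vanishes somewhere, since otherwise all its negative examples would have $u_i^1=-C$, contradicting $\sum_iu_i^1=0$. As $g_1$ is nonconstant, we have $Lg_1<0$ at one of its minimizers. Thus some $i$ satisfies $g_1(x_i)=0$ and $u_i^1<0$. For this $i$ we have $x_i\notin A_1$ and $j(i)\ne1$, so (3.1) is strict. Summing (3.1) over $i$ contradicts the constraints $\sum_iu_i^j=0$. □

For the constructions we need the fact that a well-connected set takes a majority vote.

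**Lemma 3.3.** *Let $C<+\infty$. Then*
$$|g(v)-g(y)|\le mC\,D(v,y)/2\qquad(v,y\in V).\tag{3.2}$$
*Suppose that $U\subseteq V$ has diameter at most $\delta/(mC)$ with respect to $D$, and that the edges leaving $U$ have total conductance less than $C/2$. If a strict majority of the examples in $U$ are positive, then $g\ge1-\delta$ on $U$. If a strict majority are negative, then $g\le\delta$ on $U$.*

*Proof.* Let $L\psi=\chi_v-\chi_y$ with $\psi(y)=0$. Then $0\le\psi\le D(v,y)$, and $g(v)-g(y)=\psi^\top Lg=\frac12\sum_iu_i\psi(x_i)$. This gives (3.2).

Suppose that the majority is positive and that $g<1-\delta$ somewhere in $U$. Then $g<1$ throughout $U$ by (3.2), and (2.2) yields $\sum_{v\in U}Lg(v)\ge C/2$. The left-hand side is the net current leaving $U$, which is less than $C/2$ because $0\le g\le1$. This is a contradiction. The other case is symmetric. □

## 4 SVM on Arbitrary Networks

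### 4.1 Explicit Formulas for the Optimal Exponents

For $k\ge2$, define $p_{\rm soft},p_{\rm hard}\in(1/2,1)$ by
$$p_{\rm soft}=2^{-1/k},\qquad p_{\rm hard}^2+(1-p_{\rm hard})^2=2^{-1/k},$$
and put $R_{\rm soft}=1-H(p_{\rm soft})$ and $R_{\rm hard}=1-H(p_{\rm hard})$. Then $0<R_{\rm soft}<R_{\rm hard}<1$. The first values, rounded, are as follows.

| $k$ | 2 | 3 | 4 |
|---|---|---|---|
| $R_{\rm soft}$ | 0.128 | 0.266 | 0.368 |
| $R_{\rm hard}$ | 0.324 | 0.480 | 0.573 |

The following is our main result. Its proof occupies Subsections 4.2 and 4.3.

**Theorem 4.1.** *Fix $k\ge2$ and $0<R<1$.*

1. *If $R<R_{\rm soft}$, there is $\varepsilon>0$ such that $\mathrm{Err}\ge\varepsilon$ for all large $N$, all $m\le2^{RN}$, every network over $\mathcal X$ and every $C\in(0,+\infty]$.*
2. *If $R<R_{\rm hard}$, the same conclusion holds for $C=+\infty$.*
3. *If $R>R_{\rm soft}$, there are networks over $\mathcal X$ for which, with $m=\lfloor2^{RN}\rfloor$ and $C=2^{-2N}$, the maximum error over all conjunctions of $k$ literals tends to zero. If $R>R_{\rm hard}$, there are such networks for $C=+\infty$.*

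The situation is different for a single literal.

**Proposition 4.2.** *For $k=1$, there are networks over $\mathcal X$ for which, with $m=N^5$ and $C=+\infty$, the maximum error tends to zero.*

**Remark 4.3.** We prove part 1 for each fixed sequence of training points. It therefore remains true when the network and $C$ are constructed from the unlabeled sample. Auxiliary vertices are inessential in part 3, since their elimination by Kron reduction preserves $D$ on $\mathcal X$ [6]. All our statements concern the sign of $f$, as in [7]. Rules that shift the threshold or reweight the classes, such as those in [4], [16], are not covered.

### 4.2 Proof of the Lower Bounds

For a distribution $\mu$ on $\mathcal X$, let $\mu^I$ be its marginal on $I$.

**Lemma 4.4.** *Fix $k\ge1$, $p\in(1/2,1)$ and $R<1-H(p)$. Uniformly over distributions with $\max_x\mu(x)\le2^{-(1-R)N}$,*
$$\mathbf E_I\max_a\mu^I(a)\le p^k+o(1),\qquad \mathbf E_I\sum_a\mu^I(a)^2\le\bigl(p^2+(1-p)^2\bigr)^k+o(1).$$

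*Proof.* Let $\Phi$ denote either the largest mass of a distribution or the sum of its squared masses. Accordingly, put $\beta=p$ or $\beta=p^2+(1-p)^2$. In both cases $\Phi$ is convex, multiplicative on product distributions, at most 1, and 2-Lipschitz in the $\ell_1$ norm.

First let $\nu$ be a distribution on $\mathcal X$ with entropy at least $H(p)N$, and put $\rho_i=\mathbf E_\nu(-1)^{x^i}$. The function
$$\psi(z)=1-H\Bigl(\frac{1+\sqrt z}2\Bigr)=\frac1{\ln2}\sum_{n\ge1}\frac{z^n}{2n(2n-1)}$$
is increasing and convex on $[0,1]$. Subadditivity of entropy gives $N^{-1}\sum_i\psi(\rho_i^2)\le\psi((2p-1)^2)$. Hence $N^{-1}\sum_i\rho_i^2\le(2p-1)^2$, and so $N^{-1}\sum_i|\rho_i|\le2p-1$. Since $\Phi(\nu^i)$ equals $(1+|\rho_i|)/2$ or $(1+\rho_i^2)/2$, we obtain
$$\frac1N\sum_i\Phi(\nu^i)\le\beta.\tag{4.1}$$

Now let $x$ have law $\mu$, and let $i_1,i_2,\dots$ be independent uniform indices. Let $F_t$ consist of $i_1,\dots,i_t$ and the corresponding bits of $x$. Let $h_t$ be the conditional entropy of $x^{i_{t+1}}$ given $F_t$ and $i_{t+1}$. The sequence $h_t\in[0,1]$ is nonincreasing. With $\ell=\lceil\sqrt N\rceil$, some $t<k\ell$ therefore satisfies $h_t-h_{t+k}\le1/\ell$.

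Let $\nu$ be the law of $x$ given $F_t$, and put $J=(i_{t+1},\dots,i_{t+k})$, which is independent of $F_t$. By the chain rule, the expected relative entropy of $\nu^J$ from the product of its $k$ marginals is
$$kh_t-(h_t+\dots+h_{t+k-1})\le k/\ell .$$
Convexity of $\Phi$ and Pinsker's inequality give
$$\mathbf E\,\Phi(\mu^J)\le\mathbf E\,\Phi(\nu^J)\le\mathbf E\Bigl(\frac1N\sum_i\Phi(\nu^i)\Bigr)^k+o(1).$$
Except with probability $1/N$, the $t$ observed bits have probability at least $2^{-t}/N$ under $\mu$. In that case $\max\nu\le N2^t\max\mu\le2^{-H(p)N}$ for large $N$, so (4.1) applies. Thus $\mathbf E\,\Phi(\mu^J)\le\beta^k+o(1)$. The entries of $J$ are distinct with probability $1-o(1)$, and the lemma follows. □

**Remark 4.5.** The first inequality is a bound on random access codes. The rate $1-H(p)$ for $k=1$ is due to Ambainis, Nayak, Ta-Shma and Vazirani [1], and bounds for general $k$ were given by Ben-Aroya, Regev and de Wolf [2]. Conditioning on random coordinates is a device of Montanari [12] and of Raghavendra and Tan [14].

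We combine the lemma with a simple observation. Let $x$ be uniform on $\mathcal X$, let $W$ be a random variable taking at most $M$ values, and let $\mu_W$ be the law of $x$ given $W$. The values of $W$ with probability below $1/(N^3M)$ have total probability at most $N^{-3}$. Hence
$$\Pr\bigl[\max\mu_W>N^3M2^{-N}\bigr]\le N^{-3}.\tag{4.2}$$
Polynomial factors such as $N^3$ are absorbed in Lemma 4.4 by a slight increase of $R$.

*Proof of Theorem 4.1(1).* Choose $p\in(1/2,p_{\rm soft})$ with $R<1-H(p)$, and fix the training points. Let $Y$ be the first training point visited by the random walk from the test point $x$. It takes at most $m$ values, and $(x,Y)$ is independent of $I$. By Lemma 3.1, Theorem 3.2, (4.2) and Lemma 4.4,
$$\mathbf E\,g_{I,x^I}(x)=\mathbf E\sum_a\mu_Y^I(a)\,g_{I,a}(Y)\le\mathbf E\max_a\mu_Y^I(a)\le p^k+o(1).\tag{4.3}$$
Since $p^k<1/2$, the assertion follows from (2.3). □

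*Proof of Theorem 4.1(2).* Choose $p\in(1/2,p_{\rm hard})$ with $R<1-H(p)$. The sample is now random. With $Y$ as above, Lemma 3.1 gives
$$\mathbf E\,g_{I,x^I}(x)=\Pr[Y^I=x^I].$$

Let $Z$ consist of $Nm$ further independent uniform points of $\mathcal X$. Let $W$ be the first point of $Z$ visited by the walk, and let $Y'$ be the first training point visited at or after that time. Given the whole walk, order all $(N+1)m$ points by their first visits, breaking ties at random. By exchangeability, the first is a training point with probability $1/(N+1)$. Hence $\Pr[Y\ne Y']\le1/(N+1)$.

Condition on $(Z,W)$. The training sample is independent of $Z$ and of the walk. By the strong Markov property, $x$ and $Y'$ are therefore conditionally independent. Let $\mu$ and $\nu$ be their conditional laws.

The event $Y'=y$ requires $y$ to be a training point, so $\max\nu\le m2^{-N}$. By (4.2), applied for each $Z$, we have $\max\mu\le N^4m2^{-N}$ except with probability $N^{-3}$. Lemma 4.4 thus applies to both laws, and
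$$\Pr[(Y')^I=x^I]=\mathbf E\sum_a\mu^I(a)\nu^I(a)\le\mathbf E\sum_a\frac{\mu^I(a)^2+\nu^I(a)^2}2\le\bigl(p^2+(1-p)^2\bigr)^k+o(1).$$
The constant on the right is less than $1/2$, and (2.3) completes the proof. □

### 4.3 Proof of the Upper Bounds

We give up a vanishing fraction of $\mathcal X$ and use it to collect labels at auxiliary vertices, called *hubs*. The other points read the hubs through edges too weak to disturb them. Averaging over hubs is familiar from anchor graphs [9], and our hubs form a random covering code, in the spirit of [1].

*Proof of Theorem 4.1(3).* Choose $p\in(p_{\rm soft},1)$ and $R'$ with $1-H(p)<R'<R$. If $R>R_{\rm hard}$, choose them so that $p>p_{\rm hard}$. Put $M=\lfloor2^{R'N}\rfloor$ and $d=\lfloor(1-p)N\rfloor$. For $a,a'\in\{0,1\}^I$ define
$$\pi_p(a,a')=p^{k-d_{\mathrm H}(a,a')}(1-p)^{d_{\mathrm H}(a,a')}.$$
Then $\pi_p(a,a)=p^k>1/2$, and $\pi_p(a,a')\le1-p^k<1/2$ for $a'\ne a$. A uniform point at distance $d$ from $w$ restricts to $a$ on $I$ with probability $\pi_p(w^I,a)+o(1)$. All $o(1)$ terms below are uniform in their indices.

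Take independent uniform points $w_1,\dots,w_M$, and put $\Gamma(x)=\{j\mid d_{\mathrm H}(x,w_j)=d\}$. The expected size of $\Gamma(x)$ is $\Delta=M\binom Nd2^{-N}=2^{\Omega(N)}$. By Chernoff's bound and a union bound, we can fix the $w_j$ so that, for all $x$, $I$ and $a$,
$$\#\{j\in\Gamma(x)\mid w_j^I=a\}=(\pi_p(x^I,a)+o(1))\Delta.\tag{4.4}$$

Next let each $x$ independently, with probability $1/N$, join a *cluster* $B_j$, where $j$ is uniform in $\Gamma(x)$. A point at distance $d$ from $w_j$ joins $B_j$ with probability $(1+o(1))/(N\Delta)$. Since $2^N/(NM)=2^{\Omega(N)}$, we can likewise fix the clusters so that, for all $j$, $I$ and $a$,
$$\#\{y\in B_j\mid y^I=a\}=(\pi_p(w_j^I,a)+o(1))\frac{2^N}{NM}.\tag{4.5}$$
The clusters are disjoint and cover a fraction $O(1/N)$ of $\mathcal X$.

The network has hubs $v_1,\dots,v_M$ and the following edges:

- each $y\in B_j$ is joined to $v_j$ with conductance 1;
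- each $x\in\mathcal X$ outside the clusters is joined to every $v_j$ with $j\in\Gamma(x)$, with conductance $2^{-5N}$;
- consecutive hubs are joined with conductance $2^{-5N}$.

It is connected, and the edges of the last two kinds have total conductance at most $2^{-3N}$.

Now draw the sample. Since $m/(NM)=2^{\Omega(N)}$, Chernoff's bound and (4.5) show that, with probability $1-o(1)$, the following holds for all $j$, $I$ and $a$. The cluster $B_j$ receives $n_j=(1+o(1))m/(NM)$ examples, and a fraction $\pi_p(w_j^I,a)+o(1)$ of them satisfy $(I,a)$.

Given $n_j$, each example in $B_j$ repeats an earlier one with conditional probability at most $n_j/|B_j|=o(1)$. By Hoeffding's bound, with probability $1-o(1)$ every cluster has $o(n_j)$ repetitions. The same fractions are then obtained by counting distinct points.

Fix such a sample and a target $(I,a)$. Let $x$ lie outside the clusters and the sample, as all but a fraction $o(1)$ of the points do. Then $g(x)$ is the average of $g(v_j)$ over $j\in\Gamma(x)$.

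Suppose that $C=2^{-2N}$. Lemma 3.3 applies to $U=B_j\cup\{v_j\}$ with $\delta=2mC=o(1)$. Hence $g(v_j)=1-o(1)$ if $w_j^I=a$, and $g(v_j)=o(1)$ otherwise. By (4.4),
$$g(x)=\pi_p(x^I,a)+o(1),$$
so $x$ is classified correctly for large $N$.

Suppose that $C=+\infty$ and $p>p_{\rm hard}$. Unlabeled points of $B_j$ have the same score as $v_j$. By Kirchhoff's law at $v_j$, the sum of $g(v_j)-g(y)$ over the distinct training points $y\in B_j$ has absolute value at most $2^{-3N}$. Hence $g(v_j)=\pi_p(w_j^I,a)+o(1)$. With $q=p^2+(1-p)^2$, (4.4) gives
$$g(x)=\sum_{a'}\pi_p(x^I,a')\pi_p(a',a)+o(1)=\pi_q(x^I,a)+o(1).$$
Since $q^k>1/2$, the point $x$ is again classified correctly. □

*Proof of Proposition 4.2.* We use the same three kinds of edges, with $2N$ hubs indexed by the literals $(i,a)$, and with $\Gamma(x)=\{(i,x^i)\mid1\le i\le N\}$. Form the clusters by the same random rule. By Chernoff's bound they can be fixed so that $|B_{i,a}|=(1+o(1))2^N/(2N^2)$, and so that each coordinate other than $i$ equals 1 on a fraction $1/2+o(1/N)$ of $B_{i,a}$.

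Let the target be a literal on coordinate $j$. With probability $1-o(1)$, the $N^5$ examples are distinct and each cluster receives at least $N^3/3$ of them. By Hoeffding's bound, we may also assume that the positive fraction in each $B_{i,a}$ with $i\ne j$ is within $1/(4N)$ of $1/2$.

As above, the score of a hub is within $2^{-3N}$ of the positive fraction in its cluster. All examples in $B_{j,x^j}$ have the label $\eta(x)$. For $x$ outside the clusters and the sample, it follows that
$$\eta(x)\Bigl(g(x)-\frac12\Bigr)\ge\frac1N\Bigl(\frac12-\frac14\Bigr)-2^{-3N}>0.\qquad\square$$

## 5 SVM on Trees and Hypercubes

We now show that the two families studied in [7] are exponentially far from optimal for every fixed $k\ge2$.

**Proposition 5.1.** *Fix $k\ge1$ and $0<R<1$. There is $\varepsilon>0$ such that $\mathrm{Err}\ge\varepsilon$ for all large $N$, all $m\le2^{RN}$ and every tree network over $\mathcal X$, even if the penalty depends on the target and the sample.*

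*Proof.* Fix the training points. The subtree spanned by them is a union of at most $2m$ paths whose interior vertices are neither training points nor branch points of the subtree. By harmonicity, every score is constant on each branch hanging off the subtree, and is affine in the resistance length along each path. Thus each indicator $\mathbf 1[g_{I,a}>1/2]$ changes at most once along a path. The vector $W(x)$ of all these indicators takes at most $2m\bigl(2^k\binom Nk+1\bigr)$ values.

If all $2^k$ classifiers belonging to $I$ are correct at $x$, then $x^I$ can be read off from $W(x)$. Choose $p\in(1/2,1)$ with $R<1-H(p)$. By (4.2) and Lemma 4.4,
$$1-2^k\,\mathrm{Err}\le\mathbf E\max_a\mu_W^I(a)\le p^k+o(1).\qquad\square$$

**Proposition 5.2.** *On the hypercube with unit resistances, for any $C$ fixed in advance, the recall for every conjunction of $k$ literals is at most $2^{1-k}+2^{k/2}Nm2^{-N}$. In particular, for fixed $k\ge2$, vanishing error requires $m=\Omega(2^N/N)$.*

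*Proof.* Let $\varphi(x)=\mathbf E\,g_{I,a}(x)$, the expectation being over the sample. Translation by $z$ modulo 2 is an automorphism, so $\mathbf E\,g_{I,a\oplus z^I}(x\oplus z)=\varphi(x)$. Hence $\varphi$ depends only on $x^I$, and by Theorem 3.2 its mean is at most $2^{-k}$.

The function $Lg_{I,a}$ vanishes outside the sample and has absolute value at most $N$. Thus $|L\varphi|\le Nm2^{-N}$. On functions of $x^I$, the matrix $L$ acts as the Laplacian of the $k$-cube, whose least positive eigenvalue is 2 [7, Lemma 5.3]. Taking Euclidean norms on the $k$-cube, we see that $\varphi$ differs from its mean by at most $2^{k/2-1}Nm2^{-N}$. Markov's inequality gives the claim. □

## 6 SVM with a Tuned Penalty

### 6.1 Power and Limitation of Tuning

The experiments in [7] select $C$ by cross validation. A penalty chosen in this way carries information about the target, and a network can be designed to exploit it.

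**Theorem 6.1.**

1. *Fix $k\ge2$. There are networks over $\mathcal X$, lists of $O(N^{k/(k+1)}\log N)$ penalties, and sample sizes $m=2^{O(N^{k/(k+1)}\log N)}$ such that every conjunction of $k$ literals has error $o(1)$, uniformly, for some penalty in the list.*
2. *For every $0<R<1$ there is $\kappa>0$ with the following property. If $k=\lceil\kappa\log N\rceil$ and $m\le2^{RN}$, then $\mathrm{Rec}=O(1/N)$ uniformly over all networks over $\mathcal X$, even if the penalty depends arbitrarily on the target and the sample.*

By Hoeffding's bound, a validation set of $N$ further examples suffices to select a penalty with error $o(1)$ in part 1. We do not know whether the sample size in part 1 is optimal. Part 2 should be compared with Remark 2.1.

### 6.2 Proof of Theorem 6.1

*Proof of part 1.* Put $n=\binom Nk$ and $d=\lceil N^{k/(k+1)}\rceil$. A given conjunction holds throughout a random subcube of codimension $d$ with probability $2^{-k}\binom dk/n=\Omega(N^{-k/(k+1)})$. By a union bound, there are such subcubes $Q_1,\dots,Q_T$, with $T=O(N^{k/(k+1)}\log N)$, such that every conjunction holds throughout one of them.

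Choose disjoint clusters $B_t\subseteq Q_t$ with $|B_t|=4^t2^{N-d-2T-1}$. This is possible because their total size is less than $2^{N-d}$. Let each remaining point $x$ independently, with probability $1/N$, choose a uniform $I$ and join a cluster $B_{I,a}$. Here $a=x^I$ with probability $2/3$, and otherwise $a$ is the bitwise complement of $x^I$.

By Chernoff's bound we can fix the outcome so that each $B_{I,a}$ has size $\Theta(2^N/N^{k+1})$, the conjunction $(I,a)$ holds on a fraction $2/3+o(1)$ of it, and any other conjunction $(I',a')$ holds on a fraction at most $1/3+o(1)$. Indeed, up to $o(1)$ this last fraction is at most $1/3$ if $I'=I$, at most $2^{-k}$ if $I'\cap I=\emptyset$, and at most $\frac23\cdot\frac12$ otherwise. All clusters together cover a fraction $o(1)$ of $\mathcal X$.

Put $\lambda=2^{-3N}$. We introduce hubs $v_0$ and $v_{I,a}$, and the following edges:

- each point of $B_{I,a}$ is joined to $v_{I,a}$ with conductance 1;
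- each point of $B_t$ is joined to $v_0$ with conductance $\lambda^{2t}$;
- each other point $x$ is joined to every $v_{I,x^I}$ with conductance $\lambda^{2T+2}$, and to $v_0$ with conductance $(n-1)\lambda^{2T+2}$.

This network is connected for large $N$. Take $m=N2^{d+2T+1}$. With probability $1-o(1)$, each $B_t$ receives between $0.9N4^t$ and $1.1N4^t$ examples, and hence more than $B_1,\dots,B_{t-1}$ together. With probability $1-o(1)$, moreover, the majority in $B_{I,a}$ is strictly positive if $(I,a)$ is the target, and strictly negative otherwise.

Let the target hold throughout $Q_t$, and choose $C=\lambda^{2t+1}$. Consider the set $\{v_0\}\cup B_1\cup\dots\cup B_t$, whose majority is positive, and the sets $\{v_{I,a}\}\cup B_{I,a}$. Each has diameter at most $2\lambda/C$, and the edges leaving it have total conductance at most $n2^N\lambda C<C/2$. Lemma 3.3 applies with $\delta=2\lambda m\le2^{1-2N}$. For $x$ outside the clusters and the sample,
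$$g(x)=\frac{(n-1)g(v_0)+\sum_Ig(v_{I,x^I})}{2n-1}.$$
This is within $\delta$ of $n/(2n-1)$ if $x$ is positive, and within $\delta$ of $(n-1)/(2n-1)$ otherwise. Hence $x$ is classified correctly. □

For part 2 we extend Theorem 3.2 to unequal penalties. We use three classical facts [6], [11]. The resistance $D$ is a metric. Kron reduction onto a set $S\subseteq V$ gives a network on $S$ with the same effective resistances, and it preserves the currents $Lg$ on $S$ for every $g$ harmonic outside $S$. Finally, Foster's theorem states that the conductances $c$ of a connected network on $S$ satisfy $\sum_{yz}c(y,z)D(y,z)=|S|-1$, where the sum is over the edges.

**Lemma 6.2.** *In the setting of Theorem 3.2, let each $g_j$ have its own penalty $C_j\in(0,+\infty]$. Then $\sum_jg_j\le9(1+\log m)^2$ on $V$.*

*Proof.* Discard the classes without examples, so that at most $m$ remain. We first claim that, for every finite $C>0$,
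$$\sum_{j:\,C\le C_j\le2C}g_j\le3.\tag{6.1}$$
By Lemma 3.1 this sum is maximized at a training point. If the maximum exceeded 3, each example $i$ there would be a negative example with positive score for at least three of these classes. The sum of the corresponding $u_i^j$ would be at most $2C-3C<0$, contradicting the maximum principle.

It suffices to prove the lemma at a training point $v$. Put $J=\{j\mid v\notin A_j,\ g_j(v)>1/m\}$. The classes outside $J$ contribute at most 2 at $v$, and $C_j$ is finite for $j\in J$. Define
$$n_j^+=\#\{i\mid x_i\in A_j,\ D(v,x_i)\le4m/C_j\},\qquad n_j^-=\#\{i\mid x_i\notin A_j,\ D(v,x_i)\le1/(m^2C_j)\}.$$
We show that
$$n_j^+\ge n_j^-\qquad(j\in J).\tag{6.2}$$

Let $\phi(y)=\max\{0,\,1-C_jD(v,y)/(4m)\}$. By (3.2), the examples counted by $n_j^-$ have positive score, and hence $u_i^j=-C_j$. They also have $\phi(x_i)\ge1-1/(4m^3)$. Therefore
$$\sum_iu_i^j\phi(x_i)\le C_j(n_j^+-n_j^-+1/4).$$
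On the other hand, let $c$ denote the conductances of the Kron reduction onto the training points. By (2.1), the triangle inequality and Foster's theorem,
$$\Bigl|\sum_iu_i^j\phi(x_i)\Bigr|=2\Bigl|\sum_{yz}c(y,z)(\phi(y)-\phi(z))(g_j(y)-g_j(z))\Bigr|\le\frac{C_j}{2m}\sum_{yz}c(y,z)D(y,z)<\frac{C_j}2.$$
Thus $n_j^+-n_j^->-3/4$, which proves (6.2).

We may assume that $J\ne\emptyset$. Choose $j_1\in J$ with the largest penalty. As long as possible, choose $j_{s+1}\in J$ with the largest penalty not exceeding $C_{j_s}/(4m^3)$. Let $j_\ell$ be the last index chosen.

For $r<s$ we have $4m/C_{j_r}\le1/(m^2C_{j_s})$. The classes are disjoint and none of them contains $v$, so
$$n_{j_s}^+\ge n_{j_s}^-\ge1+\sum_{r<s}n_{j_r}^+.$$
Consequently $m\ge1+\sum_sn_{j_s}^+\ge2^\ell$. The penalties of $J$ thus lie in at most $\log m$ intervals of ratio $4m^3$. Each of these is covered by at most $3+3\log m$ intervals of ratio 2. By (6.1), the total score at $v$ is at most $2+9(1+\log m)\log m\le9(1+\log m)^2$. □

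*Proof of part 2.* Fix the training points and the penalties. Replacing Theorem 3.2 by Lemma 6.2 in (4.3), we obtain
$$\mathbf E\,g_{I,x^I}(x)\le9(1+N)^2\,\mathbf E\max_a\mu_Y^I(a).\tag{6.3}$$
Choose $\theta\in(0,1/2)$ with $H(\theta)<1-R$, and put $\kappa=-6/\log(1-\theta)$. By (4.2), except with probability $N^{-3}$ the law $\mu=\mu_Y$ satisfies $\max\mu\le N^32^{-(1-R)N}$.

Two independent points with such a law are within Hamming distance $\theta N$ with probability at most $2^{H(\theta)N}\max\mu=2^{-\Omega(N)}$. Otherwise they agree on $I$ with probability at most $(1-\theta)^k\le N^{-6}$. Hence
$$\mathbf E_I\max_a\mu^I(a)\le\Bigl(\mathbf E_I\sum_a\mu^I(a)^2\Bigr)^{1/2}=O(N^{-3}).$$
Together with (6.3) and (2.3), this gives $\mathrm{Rec}=O(1/N)$. □
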